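# The Edit Dimension: Sharp Instance-Dependent Complexity for Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Doan et al. (2026) proposed that recovering the Markov equivalence class of a linear Gaussian model takes between $\mathcal F$ and $\mathcal F\log d$ samples, where $\mathcal F$ is the Fisher dimension, and asked whether this gap can be closed. We show that the upper bound fails for every algorithm, and we replace it by a sharp theorem. The *edit dimension* $\mathcal E$ is the inverse of the evidence, per change of parent set, against the hardest competing graph. For in-degree at most $q$, one estimator recovers the class with probability $1-\delta$ from
$$O\big((1+\mathcal E)\,(q\log(ed/q)+\log(1/\delta))\big)$$
samples. The constant is absolute, and neither faithfulness nor a condition number bound is assumed. A minimax lower bound matches this rate with no logarithmic gap. We also determine the cost of using one estimator for all instances. For bounded in-degree, when the hardest competitor is within $k\le d^{1-\eta}$ edits, the optimal cost is a factor $\Theta(k\log d)$. In the worst case it is $\Omega(d)$, so no parameter can be both necessary and sufficient at every instance up to logarithmic factors.

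## 1. Introduction

Observational data identify a Gaussian DAG on $d$ variables at best up to its Markov equivalence class (MEC), and some instances need far more data than others. Doan et al. (2026) measure this by the Fisher dimension $\mathcal F=\rho_{\min}^{-2}$. Here $\rho_{\min}$ is the smallest absolute partial correlation between a vertex and one of its parents, given the other parents. Their main result (Theorems 3.4 and 3.6 and Corollary 3.7 there) states that $\Omega(\mathcal F)$ samples are necessary and $O(\mathcal F\log(d/\delta))$ are sufficient, with a constant depending on the maximum degree and the condition number. They leave the logarithmic gap open, and suggest that a graph-dependent search complexity should replace $\log d$.

The Fisher dimension accounts for one way of being wrong, namely deleting an edge. A competing graph can also reverse or exchange edges, possibly at many vertices at once. We account for all such competitors and identify the search complexity they create.

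### 1.1. Our contributions

First, we define the edit dimension $\mathcal E$. It is finite exactly when the true class is the unique sparsest one that fits. It satisfies $\mathcal F-1\le\mathcal E\le\lambda^{-2}$, where $\lambda$ is a restricted strong-faithfulness margin, and it can stay bounded when $\lambda=0$ (Proposition 3.2).

Second, we prove the upper bound in the abstract for every linear Gaussian model of in-degree at most $q$ (Theorem 3.3). The estimator is given only $q$ and $\delta$.

Third, we prove that the minimax sample size over $\{\mathcal E\le F\}$ is $\Theta\big(F(q\log(ed/q)+\log(1/\delta))\big)$ (Theorem 3.5). This holds for every $F\ge2$ when $q$ is bounded, and with absolute constants for all $q$ once $F$ is large. We also strengthen the lower bound of Doan et al. at individual instances (Theorem 3.6).

Fourth, we show that a new parameter is needed. On four well-conditioned variables, no function of $\mathcal F$ that is bounded on bounded sets can bound the sample size (Proposition 4.1).

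Fifth, we determine the gap between the best estimator for one instance and the best estimator for all instances (Theorem 4.2). The lower bound embeds an error-correcting code in the orientations of a fixed skeleton.

### 1.2. Related Works

High-dimensional guarantees for general DAGs assume strong faithfulness (Kalisch & Bühlmann, 2007) or a beta-min condition over orderings (van de Geer & Bühlmann, 2013). Some margin is unavoidable (Robins et al., 2003), but strong faithfulness is very restrictive (Uhler et al., 2013). Raskutti & Uhler (2018) introduced the sparsest Markov representation assumption and proved uniform consistency under a quantitative version of it. We take from them the principle of returning the sparsest graph that fits.

Matching sample complexity bounds are known for equal noise variances (Gao et al., 2022), where Daskalakis et al. (2025) also removed the condition number from the upper bound. For MEC recovery they are known for strongly tree-faithful polytrees and polyforests (Wang et al., 2024; Gao et al., 2025). Our bounds allow arbitrary cycles in the skeleton and arbitrary noise variances.

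Several ingredients come from elsewhere. Dividing a divergence by the number of wrong coordinates is the "degree of separation" of Shen et al. (2012) in variable selection. Our distance measures the difference of two standard imsets (Studený, 2005); Taeb et al. (2025) study a related distance between MECs. Selection by pairwise tests follows Birgé (2006), and our per-instance benchmark is modelled on fixed-confidence identification (Kaufmann et al., 2016). Evans (2020) showed that models with a common skeleton are tangent at independence, which is the geometry behind Theorem 4.2. Zhao (2026) studies a different cost of not knowing the graph, the length of confidence intervals for causal effects.

## 2. Preliminaries

Throughout, $d\ge3$, $1\le q\le d-1$ and $0<\delta\le1/10$. The letters $c,C$ denote positive absolute constants.

### 2.1. Linear Gaussian Structural Equation Models

Let $\mathcal G_q$ be the set of DAGs on $[d]$ with in-degree at most $q$, and let $|G|$ be the number of edges of $G$. The model $\mathcal M_G$ consists of the laws of
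$$X_v=\sum_{u\in\mathrm{Pa}_G(v)}\beta_{uv}X_u+\xi_v,$$
with independent, centred, nondegenerate Gaussian noises $\xi_v$. An *instance* is a pair $(P,G)$ with $G\in\mathcal G_q$ and $P=\mathcal N(0,\Sigma)\in\mathcal M_G$. We observe independent samples $X^1,\dots,X^n$ from $P$ and put $\hat\Sigma=n^{-1}\sum_iX^i(X^i)^\top$. Partial correlations under $P$ are written $\rho_{uv|S}$.

### 2.2. Markov Equivalence Classes and Edit Distance

Write $[G]$ for the MEC of $G$. A *rival* of $G$ is a DAG $H\in\mathcal G_q$ with $|H|\le|G|$ and $[H]\ne[G]$.

A *family* is a pair $(v,S)$ with $v\notin S$ and $|S|\le q+1$. For a real function $f$ on subsets of $[d]$, put
$$f(v|S)=f(S\cup\{v\})-f(S),\qquad f(H)=\sum_vf(v|\mathrm{Pa}_H(v)).$$
For $H,K\in\mathcal G_{q+1}$, the *edit distance* $\mathrm{dist}(H,K)$ is the least $k\ge0$ for which there are $2k$ families such that
$$f(H)-f(K)=\sum_{j=1}^k\big[f(v_j|S_j)-f(v'_j|S'_j)\big]\quad\text{for every }f.\tag{1}$$

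This is at most the number of vertices whose parent sets differ, and hence at most $d$. Reversing a covered edge leaves $f(H)$ unchanged, and such reversals connect each MEC (Chickering, 1995). The distance therefore depends only on the two classes. If it is zero, taking $f(A)=\log\det\Sigma_A$ in formula (2) below, for every $\Sigma$, gives $\mathcal M_H=\mathcal M_K$ and so $[H]=[K]$.

### 2.3. Projections and Divergences

Let $p$ be the density of $P$, and let $P_H$ have density $p_H=\prod_vp(x_v|x_{\mathrm{Pa}_H(v)})$. It minimizes $\mathrm{KL}(P\|\cdot)$ over $\mathcal M_H$, and
$$D(H):=2\,\mathrm{KL}(P\|P_H)=\sum_v\log\mathrm{Var}(X_v|X_{\mathrm{Pa}_H(v)})-\log\det\Sigma.\tag{2}$$
Define
$$J(H,K)=-8\log\mathbb E_P\sqrt{p_H/p_K},\qquad J(H)=J(H,G).$$
Since $p_G=p$, the number $J(H)$ is eight times the Bhattacharyya distance between $P$ and $P_H$. Jensen's inequality gives $0\le J(H)\le2D(H)$. If $\mu_i$ are the eigenvalues of $\Sigma_H^{-1}\Sigma$, where $\Sigma_H$ is the covariance of $P_H$, then
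$$J(H)=4\sum_i\log\frac{1+\mu_i}{2\sqrt{\mu_i}},\qquad D(H)=\sum_i(\mu_i-1-\log\mu_i).\tag{3}$$
Both are asymptotic to $\frac12\sum_i(\mu_i-1)^2$ as either tends to zero.

Suppose $K$ is obtained from $H$ by adding $u\to v$, and let $\rho=\rho_{uv|\mathrm{Pa}_H(v)}$. Then $D(H)-D(K)=-\log(1-\rho^2)$. Conditioning on $X_{\mathrm{Pa}_H(v)}$ gives $\mathbb E_P\sqrt{p_H/p_K}=(1-\rho^2)^{1/4}(1-\rho^2/4)^{-1/2}$, so
$$\rho^2\le J(H,K)=\sum_{j\ge1}\frac{2-4^{1-j}}{j}\rho^{2j}\le\frac{\rho^2}{1-\rho^2}.\tag{4}$$

### 2.4. Cautious Estimators

An estimator returns a class or abstains. A lower bound at a single instance must exclude the estimator that always returns $[G]$.

We call an estimator *cautious* if, for every $H\in\mathcal G_q$ and every $Q\in\mathcal M_H$, the probability under $Q$ of returning a class other than $[H]$ with at least $|H|$ edges is at most $\delta$. A cautious estimator may overlook weak edges, but it must not prefer a wrong graph that is no sparser than the truth.

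Let $N^*(P,G)$ be the least $n\ge1$ for which some cautious estimator returns $[G]$ with probability at least $1-\delta$ under $P$. That estimator may be designed with full knowledge of $(P,G)$.

## 3. Edit Dimension and Main Results

### 3.1. Definition of Edit Dimension

A rival can be refuted by one violated independence, or by comparing it as a whole with the truth. Let $\rho(H)$ be the largest $|\rho_{uv|\mathrm{Pa}_H(v)}|$ over vertices $v$ and non-descendants $u\notin\mathrm{Pa}_H(v)\cup\{v\}$ of $v$ in $H$.

**Definition 3.1** (Edit Dimension). The *evidence* against a rival $H$ and the *edit dimension* of $(P,G)$ are
$$\mathrm{ev}(H)=\max\Big\{\rho(H)^2,\ \frac{J(H)}{\mathrm{dist}(H,G)}\Big\},\qquad \mathcal E=\max_{H\text{ rival}}\frac1{\mathrm{ev}(H)}.$$
Let $\kappa$ be the least edit distance from $G$ to a rival attaining this maximum. If $G$ has no edges, set $\mathcal E=0$ and $\kappa=1$.

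For comparison, let $\lambda$ be the minimum of $|\rho_{uv|S}|$ over $|S|\le q$ and over pairs $u,v$ that are adjacent in $G$, or have a common neighbour and are d-connected given $S$.

**Proposition 3.2.**

1. $\mathcal E<\infty$ if and only if no rival's model contains $P$.
2. If $G$ has an edge, then $\mathcal F-1\le\mathcal E\le\lambda^{-2}$. In particular, $\mathcal E$ is finite under faithfulness.
3. For independent copies of a fixed model with a unique sparsest class, $\mathcal E$ is bounded uniformly in the number of copies.

*Proof.* (1) If $P\in\mathcal M_H$, then $\rho(H)=J(H)=0$. Otherwise $J(H)>0$.

(2) Let $H$ be $G$ without its weakest edge. By Section 2.3, both $J(H)$ and $D(H)$ are at most $\rho_{\min}^2/(1-\rho_{\min}^2)=1/(\mathcal F-1)$. Also $\rho(H)^2\le D(H)$. This proves the first inequality.

For the second, let $H$ be any rival. Either $H$ lacks an adjacency $uv$ of $G$, or the skeletons agree and some unshielded triple $u,w,v$ is a collider in exactly one of the two graphs. Label the pair so that $u$ is a non-descendant of $v$ in $H$, and put $S=\mathrm{Pa}_H(v)$. In the second case, $w\in S$ exactly when $w$ is a collider in $G$, so the triple is open in $G$ given $S$. In both cases $\rho(H)\ge|\rho_{uv|S}|\ge\lambda$.

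(3) By counting edges, a rival $H$ induces on some copy a graph that is inequivalent to the true one and no denser. That copy is not Markov to the induced graph. So, in a topological order of $H$, some vertex of the copy has a nonzero partial correlation with an earlier non-parent in the copy, given its parents. Parents in other copies do not affect this correlation, which therefore belongs to a fixed finite set. $\square$

Raskutti & Uhler (2018) give a four-variable model with a unique sparsest class that violates adjacency faithfulness. Its independent copies have $\lambda=0$ and $\mathcal E=O(1)$.

### 3.2. Upper Bound on Sample Complexity

Let $M$ be the number of families and put $L=\log(6M^2/\delta)$. Since $2^{q+1}\le M\le d^2(ed/q)^q$,
$$q+1\le L\le C\big(q\log(ed/q)+\log(1/\delta)\big).$$
Put $\hat f(A)=\log\det\hat\Sigma_A$ for $|A|\le q+2$. Thus $\hat f(H)$ is the sum of the logarithms of the residual variances fitted under $H$.

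**Algorithm 1** (Sparsest Stable Class).

1. If $n<100L$, abstain.
2. Call $H\in\mathcal G_q$ *stable* if $\hat f(H)-\hat f(K)\le15\,\mathrm{dist}(H,K)\,L/n$ for every $K\in\mathcal G_{q+1}$.
3. If the stable DAGs with the fewest edges form a single class, return it. Otherwise abstain.

**Theorem 3.3** (Upper Bound). *Algorithm 1 is cautious for every $n$. At every instance $(P,G)$, it returns $[G]$ with probability at least $1-\delta$ whenever*
$$n\ge100\,(1+\mathcal E)\,L.$$

*Proof Sketch.* By (1), a score difference at edit distance $k$ is a log-likelihood ratio of two fixed densities plus $2k$ fitting errors. There are at most $M^{2k}$ such ratios, and each fitting error is $O(L/n)$ whatever $\Sigma$ is. It follows that $G$ is stable and no rival is. Appendix B gives the full proof. $\square$

*Remark 3.4.* The proof of Doan et al. treats every nonzero partial correlation under test as being at least $\rho_{\min}$. Under the corresponding hypothesis $\lambda\ge\rho_{\min}$, we have $\mathcal E\le\mathcal F$. Theorem 3.3 then yields their sample size, with no dependence on the condition number or the out-degrees.

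### 3.3. Lower Bound on Sample Complexity

Let $n(F)$ be the least $n$ for which some estimator, cautious or not, succeeds with probability at least $1-\delta$ at every instance with $\mathcal E\le F$.

**Theorem 3.5** (Matching Lower Bound). *For every $F\ge2$,*
$$n(F)\ge\tfrac12F\log(d/\delta).$$
*Moreover, there is $F_0(d,q)$ such that for all $F\ge F_0(d,q)$,*
$$c\le\frac{n(F)}{F\,\big(q\log(ed/q)+\log(1/\delta)\big)}\le C.$$
*The lower bounds hold even when only faithful instances are allowed.*

In particular, $n(F)=\Theta(F\log(d/\delta))$ for bounded $q$ and all $F\ge2$.

*Proof Sketch.* The first bound hides one edge among all pairs. For the second, we give one vertex $(ed/q)^{\Omega(q)}$ candidate parent sets that form a code. Any two are at divergence $O(1/F)$, yet every rival has evidence at least $1/F$ against it. Fano's inequality finishes the argument. See Appendix C. $\square$

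### 3.4. Lower Bounds at Every Instance

For each vertex $v$ with parents, take the minimum of $|\rho_{uv|\mathrm{Pa}(v)\setminus\{u\}}|$ over its parents $u$. Sort these minima as $\rho_{(1)}\le\rho_{(2)}\le\cdots$, so that $\rho_{(1)}=\rho_{\min}$.

**Theorem 3.6.** *At every instance with at least one edge,*
$$N^*(P,G)\ge\frac{4\log(1/(4\delta))}{\min_{H\text{ rival}}J(H)}\ge4\max\Big\{\mathcal F-1,\frac{\mathcal E}{\kappa}\Big\}\log\frac1{4\delta}.$$
*In addition, $N^*(P,G)\ge\log(1+j)/(2\rho_{(j)}^2)$ whenever $\rho_{(j)}\le1/4$.*

*Proof Sketch.* The first bound tests $P$ against $P_H$. The second tests $P$ against a mixture of edge deletions at distinct vertices, whose likelihood ratios are uncorrelated. See Appendix D. $\square$

Suppose $q$ is bounded, $\mathcal E=O(\mathcal F)$, and $\rho_{(j)}\le\min\{1/4,O(\rho_{\min})\}$ for some $j=d^{\Omega(1)}$. Then Theorems 3.3 and 3.6 give $N^*=\Theta(\mathcal F\log(d/\delta))$ at that instance.

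## 4. Well-Conditioned Regime

### 4.1. The Fisher Dimension Does Not Suffice

**Proposition 4.1.** *There is a set of faithful instances on four variables, with bounded condition number and bounded $\mathcal F$, on which every estimator has worst-case error at least $1/2$ for every $n$.*

*Proof.* Let $\Omega_0=I-A/4$, where $A$ is the adjacency matrix of the cycle $1,2,3,4$. For $0\le t\le1/4$, let $P_t$ have precision matrix $\Omega_0$ with entries $(1,3)$ and $(3,1)$ changed to $-t$. Define $P'_t$ likewise using the pair $(2,4)$. All precision eigenvalues lie in $[1/4,7/4]$.

A conditional covariance matrix is the inverse of a principal submatrix of the precision matrix, and here its Neumann series has nonnegative terms. Hence $\rho_{uv|S}\ne0$ exactly when the graph of the precision matrix has a $u$–$v$ path avoiding $S$. For $t>0$ the two graphs are chordal and distinct. So $P_t$ and $P'_t$ are faithful to five-edge DAGs in different classes, and $P_0=P'_0$ lies in both models.

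No edge of either DAG has vanishing partial correlation, given the other parents, under $P_0$. Otherwise $P_0$ would be Markov to a four-edge DAG, whose skeleton must be the cycle. The two neighbours of its last vertex would then be independent given a set omitting that vertex, which is false.

Thus $\mathcal F$ stays bounded as $t\to0$. For fixed $n$, the total variation distance between $P_t^n$ and $(P'_t)^n$ tends to zero, which proves the claim. $\square$

Theorem 3.4 of Doan et al. is therefore false as stated, for PC and for any other algorithm.

### 4.2. The Price of Adaptation

Fix $\delta=1/10$. For an estimator $\mathcal A$, let $n_{\mathcal A}(P,G)$ be the least sample size from which onward it returns $[G]$ with probability at least $9/10$. Define
$$R(k)=\inf_{\mathcal A}\ \sup_{\substack{(P,G)\text{ faithful}\\ \kappa\le k}}\frac{n_{\mathcal A}(P,G)}{N^*(P,G)}.$$
This is the smallest possible gap between an upper bound achieved by one estimator and a lower bound valid at each instance. Its definition involves no choice of rate.

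**Theorem 4.2** (Optimal Gap). *There is an absolute $k_0$ such that, for $q\ge9$ and $k_0\le k\le d$,*
$$c\,k\log(ed/k)\le R(k)\le C\,kq\log(ed/q).$$
*The lower bound uses instances of in-degree at most $9$ with covariance eigenvalues in $[1/2,2]$. For $k=d$ their maximum degree is at most $51$.*

For bounded $q$ and fixed $\eta>0$, this gives $R(k)=\Theta(k\log d)$ whenever $k_0\le k\le d^{1-\eta}$. So a gap of $\log d$ is unavoidable even when the hardest rival is a bounded number of edits away, and in general the gap is $\Omega(d)$.

*Proof Sketch.* The upper bound combines Theorems 3.3 and 3.6. For the lower bound, we use weak edges, so that orientations affect the covariance only at second order, through weighted counts of colliders. We build a skeleton whose acyclic orientations with prescribed counts are the words of a code. Verifying a given codeword is a test of one linear statistic, whereas finding it requires decoding. See Appendix E. $\square$

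## 5. Discussion and Outlook

The edit dimension gives a valid upper bound for every linear Gaussian model of in-degree at most $q$, and that bound is minimax optimal. For bounded in-degree, the search complexity that Doan et al. asked for is $\kappa\log d$, in the sense of Theorem 4.2.

Algorithm 1 is an exhaustive search, and we make no claim of computational efficiency. The sharp dependence on $q$ in Theorem 3.5 and the lower bound in Theorem 4.2 use signals that are small as a function of $d$; we have not quantified how small. Finally, for bounded $q$ we locate $R(d)$ only between orders $d$ and $d\log d$.

## A. Standard Facts

**Fact A.1** (Laurent & Massart, 2000). If $V\sim\chi^2_m$ and $x>0$, each of the events $V-m>2\sqrt{mx}+2x$ and $m-V>2\sqrt{mx}$ has probability at most $e^{-x}$.

**Fact A.2** (Fano's inequality). Suppose $m\ge6$ instances have distinct classes and pairwise KL divergences at most $B$. An estimator that succeeds at each with probability at least $9/10$ needs $nB\ge0.9\log m-\log2\ge\frac12\log m$.

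**Fact A.3** (Gallager, 1963, Chapter 2). There are absolute constants $\alpha\in(0,1)$ and $s_0$ with the following property. For every multiple $s\ge s_0$ of $6$, some $h\in\{0,1\}^{(s/2)\times s}$ has three ones per column and six per row, and every nonzero vector in its kernel over $\mathbb F_2$ has at least $\alpha s$ nonzero entries.

**Fact A.4** (Spirtes et al., 2001). For every DAG, almost every choice of linear Gaussian parameters is faithful. By rescaling the variables, this remains true with the noise variances fixed.

## B. Full Proof of Upper Bound on Sample Complexity

*Proof of Theorem 3.3.* The algorithm abstains when $n<100L$, so assume $n\ge100L$. Put $\tilde f(A)=-\frac2n\sum_i\log p(X^i_A)$, so that $\tilde f(H)=-\frac2n\sum_i\log p_H(X^i)$.

**Step 1: Fitting errors.** Fix a family $(v,S)$. The standardized population residuals of $X_v$ on $X_S$ form a standard Gaussian vector in $\mathbb R^n$, independent of the data columns in $S$. Let $U\sim\chi^2_{|S|}$ and $V\sim\chi^2_{n-|S|}$ be the squared norms of its projections onto the span of those columns and onto the orthogonal complement. Direct substitution gives
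$$\tilde f(v|S)-\hat f(v|S)=1+\log2\pi+r(v,S),\qquad r(v,S)=\frac Un+\Big(\frac Vn-1-\log\frac Vn\Big)\ge0.$$

Recall that $|S|\le L$. By Fact A.1, with probability at least $1-3e^{-L}$,
$$U\le5L,\qquad |V-n|\le2\sqrt{nL}+3L\le2.3\sqrt{nL}.$$
Since $x-1-\log x\le(x-1)^2$ for $x\ge1/2$, this gives $r(v,S)\le11L/n$. The bound holds for all families at once, except with probability $3Me^{-L}\le\delta/2$.

**Step 2: Likelihood ratios.** Let $\mathrm{dist}(H,K)=k\ge1$. Markov's inequality applied to $\prod_i\sqrt{p_H(X^i)/p_K(X^i)}$ shows that
$$\tilde f(H)-\tilde f(K)\ge\tfrac12J(H,K)-4kL/n$$
except with probability $e^{-kL}$. The inequality is trivial if $J(H,K)=-\infty$.

This event depends on $(H,K)$ only through the function $p_H/p_K$. Applying (1) to $f(A)=\log p(x_A)$ shows that this function is determined by $2k$ families. The total failure probability, over all pairs at all distances, is therefore at most
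$$\sum_{k\ge1}M^{2k}e^{-kL}=\sum_{k\ge1}(\delta/6)^k\le\delta/5.$$

**Step 3: A uniform inequality.** Apply (1) to $\tilde f-\hat f$. The constants $1+\log2\pi$ cancel, leaving $k$ differences of numbers in $[0,11L/n]$. Hence, with probability at least $1-\delta$,
$$\hat f(H)-\hat f(K)\ge\tfrac12J(H,K)-15\,\mathrm{dist}(H,K)\,L/n\quad\text{for all }H,K\in\mathcal G_{q+1}.\tag{5}$$
At distance zero both sides vanish.

**Step 4: Conclusion.** Suppose (5) holds. Taking $K=G$ and using $J(H)\ge0$ shows that $G$ is stable. The algorithm therefore returns $[G]$, returns a strictly sparser class, or abstains. The instance was arbitrary, so the algorithm is cautious.

Now let $n\ge100\mathcal EL$, and let $H$ be a rival. By Definition 3.1 and (4), there is $K\in\mathcal G_{q+1}$ with $k=\mathrm{dist}(H,K)\ge1$ and $J(H,K)\ge k/\mathcal E$: either $K=G$, or $K$ is $H$ with one edge added. By (5),
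$$\hat f(H)-\hat f(K)\ge(50-15)\,kL/n>15kL/n.$$
No rival is stable, so the algorithm returns $[G]$. $\square$

## C. Full Proof of Lower Bound on Sample Complexity

*Proof of Theorem 3.5.* The upper bound is Theorem 3.3.

**Step 1: One hidden edge.** Let $P_\varnothing=\mathcal N(0,I)$, and let $P_{uv}$ differ from it by a correlation $F^{-1/2}$ between $u$ and $v$. These instances are faithful and have $\mathcal E\le F$, by Proposition 3.2.

A successful estimator returns some single-edge class $uv$ with probability at most $\delta/\binom d2\le\delta/d$ under $P_\varnothing$. It returns that class with probability at least $1-\delta$ under $P_{uv}$. Since $\mathrm{KL}(P_{uv}\|P_\varnothing)=-\frac12\log(1-1/F)\le1/F$, data processing gives
$$n/F\ge(1-\delta)\log(d/\delta)-\log2\ge\tfrac12\log(d/\delta).$$

It remains to prove $n(F)\ge cFq\log(ed/q)$ for large $F$. The bound just obtained covers bounded $q$, so assume that $q$ exceeds a large absolute constant.

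**Step 2: An integer code.** Let $s$ be the largest multiple of $6$ with $s\le q/20$, and put $m=\lfloor d/s\rfloor-2\ge17d/q$. Take $h$ from Fact A.3.

The map $x\mapsto hx$ takes at most $(6m)^{s/2}$ values on $\{1,\dots,m\}^s$. So for some $b\ne0$, the set
$$\mathcal C=\{x\in\{1,\dots,m\}^s:hx=b\}$$
has at least $(m/6)^{s/2}\ge(ed/q)^{s/2}$ elements. Any two distinct integer solutions of $hx=b$ differ in at least $\alpha s$ coordinates. To see this, divide their difference by the greatest common divisor of its entries and reduce modulo $2$.

**Step 3: The models.** Let $G_0$ be the complete bipartite DAG from $3s/2$ sources $Z_1,\dots,Z_s,Z'_1,\dots,Z'_{s/2}$ to $d-1-3s/2\ge sm$ sinks. All noise variances are one. Initially, $sm$ of the sinks are
$$X_{i,a}=\tau\Big(Z_i+a\sum_rh_{ri}Z'_r\Big)+\xi_{i,a}\qquad(i\le s,\ 1\le a\le m),$$
where $\tau$ is large, and all other coefficients are zero. We perturb these coefficients in Step 6.

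For $x\in\mathcal C$, add a last vertex
$$Y=\varepsilon U_x+\xi_Y,\qquad U_x=\sum_iX_{i,x_i}.$$
This defines an instance $(P_x,G_x)$ of in-degree $3s/2\le q$. Different $x$ give different skeletons. With the initial coefficients,
$$U_x=\tau T+\sum_i\xi_{i,x_i},\qquad T=\sum_iZ_i+\sum_rb_rZ'_r.$$
In particular, $\mathrm{Var}(U_x-U_{x'})\le2s$ for all $x,x'\in\mathcal C$.

**Step 4: Expansion for regular rivals.** Call a rival $H$ of $G_x$ *regular* if it contains $G_0$ as a directed subgraph. Then $Y$ has at most $s$ neighbours in $H$. Let $\mathcal B_H$ consist of the parents of $Y$ in $H$ and the noises $\xi_v$ of its children. The noise of a source is the source itself.

Whatever the coefficients on $G_0$, each $v\ne Y$ has residual $\xi_v$ given its $H$-parents other than $Y$. Also $\det\Sigma=1$. Formula (2) therefore gives $D(H)=\varepsilon^2V_H+o(\varepsilon^2)$ as $\varepsilon\to0$, where
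$$V_H=\mathrm{Var}(U_x|\mathrm{Pa}_H(Y))-\sum_{v:\,Y\to v}\mathrm{Cov}(U_x,\xi_v)^2=\mathrm{Var}(U_x|\mathcal B_H).$$
The last equality holds because the parents of $Y$ precede its children, and so are independent of the children's noises. By (3), $J(H)$ has the same expansion. Note that $V_H$ is continuous in the coefficients.

**Step 5: Regular rivals are far.** We claim that, with the initial coefficients and $\tau$ large,
$$V_H\ge\alpha s\,\mathrm{dist}(H,G_x)\quad\text{for every }x\in\mathcal C\text{ and every regular rival }H.\tag{6}$$
Project the elements of $\mathcal B_H$ onto the span of the sources. The span of these projections does not depend on $\tau$.

If this span omits $T$, then $V_H\to\infty$ as $\tau\to\infty$. There are finitely many pairs $(x,H)$, so one large $\tau$ gives (6) in all such cases.

Suppose the span contains $T$. Each projection involves at most one $Z_i$, and $|\mathcal B_H|\le s$. So $\mathcal B_H$ consists of exactly one element for each $i$. That element is either $X_{i,x'_i}$ or $Z_i$, and in the latter case we set $x'_i=0$. Comparing coefficients gives $hx'=b$.

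Since $b\ne0$, some sink of $G_0$ is a parent of $Y$. By acyclicity, no source is then a child of $Y$. Thus $H$ is $G_0$ with $s$ edges into $Y$, which gives $\mathrm{dist}(H,G_x)=1$ and $x'\ne x$. At least $\alpha s$ of the noises $\xi_{i,x_i}$ are independent of $\mathcal B_H$, so $V_H\ge\alpha s$. This proves (6).

**Step 6: Other rivals.** Fix $\tau$. Using Fact A.4, perturb the coefficients so that the law without $Y$ is faithful to $G_0$. Keep the perturbation small enough that (6) holds with $\alpha/2$ in place of $\alpha$, and that $\mathrm{Var}(U_x-U_{x'})\le3s$.

Suppose the model of a rival $H$ contains the law at $\varepsilon=0$. As $Y$ is independent of the other variables under that law, those variables are Markov to $H-Y$. By faithfulness, $H$ contains every adjacency of $G_0$.

Suppose also that some sink precedes a source $Z$ in a topological order of $H$. Then $Z$ and any other source are d-connected in $G_0$ given the remaining predecessors of the later one. So they are adjacent in $H$. This adds $3s/2-1>s$ edges, contradicting $|H|\le|G_0|+s$. Hence $H$ is regular.

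It follows that $J(H)$ has a positive limit as $\varepsilon\to0$ for every rival that is not regular.

**Step 7: Conclusion.** Set $\varepsilon^2=3/(\alpha sF)$. For $F\ge F_0(d,q)$, Steps 4–6 give $J(H)/\mathrm{dist}(H,G_x)>1/F$ for every $x$ and every rival $H$. Hence $\mathcal E<F$. Also,
$$\mathrm{KL}(P_x\|P_{x'})=\tfrac12\varepsilon^2\,\mathrm{Var}(U_x-U_{x'})<\frac{6}{\alpha F}.$$
These inequalities are strict, so we may perturb each $P_x$ to be faithful to $G_x$. Fact A.2 gives
$$n\ge\frac{\alpha}{24}\,Fs\log(ed/q).$$
Since $s\ge q/40$, combining this with Step 1 proves the theorem. $\square$

## D. Proof of Lower Bounds at Every Instance

*Proof of Theorem 3.6.* Take a cautious estimator that succeeds at $(P,G)$ with $n$ samples, and let $E$ be the event that it returns $[G]$. Then $P^n(E)\ge1-\delta$, while $P_H^n(E)\le\delta$ for every rival $H$.

**Step 1: Two points.** Applying Cauchy–Schwarz on $E$ and on its complement gives
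$$e^{-nJ(H)/8}=\int\sqrt{dP^n\,dP_H^n}\le2\sqrt\delta.$$
This is the first inequality. For the second, the rival defining $\kappa$ has $J(H)\le\kappa/\mathcal E$. Deleting the weakest edge gives a rival with $J(H)\le1/(\mathcal F-1)$.

**Step 2: A mixture.** Let $e_1,\dots,e_j$ be the edges attaining $\rho_{(1)},\dots,\rho_{(j)}$, and put $\ell_i=p_{G-e_i}/p$. These edges have distinct heads. So for $i\ne i'$ we have $p\,\ell_i\ell_{i'}=p_{G-e_i-e_{i'}}$, and hence $\mathbb E_P\,\ell_i\ell_{i'}=1$.

For $\rho=\rho_{(i)}\le1/4$, a bivariate Gaussian integral gives
$$\mathbb E_P\,\ell_i^2=\frac{1-\rho^2}{\sqrt{1-4\rho^2}}\le e^{2\rho^2}.$$
The mixture $\bar Q=j^{-1}\sum_iP^n_{G-e_i}$ has $\bar Q(E)\le\delta$. Therefore
$$1\le4\,\mathrm{TV}(\bar Q,P^n)^2\le\chi^2(\bar Q\|P^n)\le\frac{\exp(2n\rho_{(j)}^2)-1}{j}.$$
Rearranging gives the last claim. $\square$

## E. Full Proof of the Optimal Gap

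*Proof of Theorem 4.2.* Theorem 3.6 gives $N^*\ge\max\{1,3\mathcal E/\kappa\}$. With Theorem 3.3, this proves the upper bound. We turn to the lower bound.

**Step 1: The code.** Let $s$ be the largest multiple of $6$ with $s\le k/224$. Choose $k_0$ so that $s\ge\max\{s_0,k/448\}$. Let $m$ be the largest power of two with $7sm^5\le d$. Then $m\ge2$ and $m^5>d/k$, so
$$s\log m\ge c\,k\log(ed/k).\tag{7}$$

Take $h$ from Fact A.3 and let $\mathcal C$ be its kernel in $\mathbb F_m^s$. It has at least $m^{s/2}$ words. Expanding in a basis of $\mathbb F_m$ over $\mathbb F_2$ shows that distinct words differ in at least $\alpha s$ coordinates. We call the columns of $h$ *variables* and its rows *checks*.

**Step 2: The skeleton.** We build an undirected graph with a symmetric weight matrix $W$, using a small parameter $t>0$.

A *star* has a centre, some leaves and two apexes. The centre and both apexes are joined to every leaf by edges of weight $1$.

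- Each variable $i$ has a star with centre $c_i$ and leaves $\ell_{i,a}$ for $a\in\mathbb F_m$.
- Each check $r$ has a star with centre $c_r$ and leaves $\ell_{r,\omega}$. Here $\omega$ ranges over the $m^5$ assignments to its six variables that sum to zero.

A *wire* $u\Rightarrow v$ has two new vertices, a relay $y$ and a pin $y'$. The edges $uy$ and $yv$ have weight $t$, and $y'y$ has weight $1/t$. For each check $r$ and each of its variables $i$, add the wires
$$c_r\Rightarrow c_i\qquad\text{and}\qquad\ell_{i,\omega_i}\Rightarrow\ell_{r,\omega}\ \text{ for every }\omega.$$

The graph is triangle-free and has $s(6.5m^5+m+10.5)\le7sm^5$ vertices. Pad it with isolated vertices to reach $d$. When $k=d$ we have $m=2$, and the maximum degree is $51$.

**Step 3: Orientations.** For an acyclic orientation $H$ and distinct nonadjacent $u,v$, define
$$\Psi_{uv}(H)=\sum_{w:\ u,w,v\text{ is a non-collider path in }H}W_{uw}W_{wv}.$$
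Call $H$ *admissible* if $\Psi$ takes the following values on the following *control pairs*:

- $0$ on the two apexes of each star;
- $1$ on each apex and the centre of its star;
- $0$ on $(u,y')$ and $1$ on $(y',v)$, for each wire $u\Rightarrow v$.

On control pairs, $\Psi(H)$ is an integer for every $H$. Admissibility says exactly that all apex edges point to leaves, that exactly one leaf of each star (its *root*) points to the centre, and that each wire is oriented $u\to y\to v$ with $y'\to y$.

Suppose check $r$ has root $\ell_{r,\omega}$, and that $\ell_{i,\omega_i}$ is not a root for one of its variables $i$. Then there is a directed cycle
$$\ell_{r,\omega}\to c_r\Rightarrow c_i\to\ell_{i,\omega_i}\Rightarrow\ell_{r,\omega}.$$
So in an admissible orientation the variable roots spell a word $z\in\mathcal C$, and $z$ determines the check roots.

Conversely, every $z\in\mathcal C$ gives an acyclic orientation $G_z$. All star edges and wires point forward in the following order: apexes, variable roots, check roots, check centres, variable centres, other variable leaves, other check leaves.

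The admissible orientations are thus exactly the $G_z$. Each has in-degree at most $9$. Changing a root changes three parent sets, so $\mathrm{dist}(G_z,G_{z'})\le9s/2\le k$.

Outside the control pairs, only two kinds of collider depend on $z$:

- at a variable centre, between the root and one of three incoming relays;
- at a non-root check leaf, between the centre and one of six incoming relays.

In each case the two endpoints have no other common neighbour. Hence $\Psi(G_z)$ and $\Psi(G_{z'})$ differ on at most $12s$ unordered pairs, each by exactly $t$.

For each variable $i$, fix a relay $y_i$ of a wire into $c_i$. Then
$$\Psi_{y_i,\ell_{i,z_i}}(G_{z'})=t\,\mathbf 1\{z'_i\ne z_i\}.\tag{8}$$
In particular, the classes $[G_z]$ are distinct.

**Step 4: Second-order covariances.** We choose $t$ small in terms of $d$, and then $\beta>0$ small in terms of $d$ and $t$. Constants in $O(\cdot)$ may depend on $d$ and $t$. Put $\gamma=st^2\beta^4$.

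Let $P_z=\mathcal N(0,\Sigma_z)\in\mathcal M_{G_z}$ have coefficients $\beta W_{uv}$, with noise variances chosen to make all variances one. Perturb the coefficients by $O(\beta^3)$ to make $P_z$ faithful. Then $\Sigma_z=I+\beta W+O(\beta^2)$, so its eigenvalues lie in $[1/2,2]$. Its diagonal entries are $1+O(\beta^3)$. Because there are no triangles, $(\Sigma_z)_{uv}=\beta W_{uv}+O(\beta^3)$ on edges.

Now let $H$ be any DAG with $|H|\le|G_z|$, and let $Q=\mathcal N(0,\Gamma)\in\mathcal M_H$ satisfy the entrywise bound
$$\|\Gamma-\Sigma_z\|_\infty\le2\beta^2/3.\tag{9}$$
Take $u,v$ nonadjacent in $H$, labelled so that $u$ is a non-descendant of $v$. With $S=\mathrm{Pa}_H(v)$, the Markov property gives
$$\Gamma_{uv}=\Gamma_{uS}\Gamma_{SS}^{-1}\Gamma_{Sv}=\beta^2\sum_{w\in S}W_{uw}W_{wv}+O(\beta^3).$$

On skeleton edges $\Gamma_{uv}$ has order $\beta$, so $H$ contains all of them. By the edge count, $H$ is an orientation of the skeleton. The common neighbours of $u$ and $v$ that lie in $S$ are then exactly the non-colliders. Hence
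$$\Gamma_{uv}=\beta^2\Psi_{uv}(H)+O(\beta^3)\quad\text{for nonadjacent }u,v,\tag{10}$$
uniformly over such $Q$. This also applies to $P_z$ itself.

By (9) and (10), $\Psi(H)$ and $\Psi(G_z)$ differ by less than $1$ in every entry. They therefore agree on the control pairs. We conclude that *(9) forces $H=G_{z'}$ for some $z'\in\mathcal C$.*

**Step 5: Finding the codeword is hard.** Near the identity, the KL divergence between centred Gaussians is asymptotic to one quarter of the squared Frobenius distance between their covariances. Steps 3 and 4 give
$$\mathrm{KL}(P_z\|P_{z'})\le6\gamma+o(\beta^4)\le7\gamma.$$
By Fact A.2, every estimator $\mathcal A$ satisfies
$$\max_{z\in\mathcal C}n_{\mathcal A}(P_z,G_z)\ge\frac{s\log m}{28\gamma}.\tag{11}$$

**Step 6: The instances have $\kappa\le k$.** A rival $H=G_{z'}$ of $G_z$ has
$$\mathrm{ev}(H)\le2D(H)\le4\,\mathrm{KL}(P_z\|P_{z'})\le28st^2\beta^4.$$
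For any other rival $H$, the projection of $P_z$ onto $\mathcal M_H$ violates (9). By (3), $J(H)\ge c\beta^4$, and so $\mathrm{ev}(H)\ge c\beta^4/d$. For small $t$, the least evidence is therefore attained at some $G_{z'}$, and $\kappa\le k$.

**Step 7: Verifying a codeword is easy.** Fix $z$ and put $N=\lceil400/(\alpha^2\gamma)\rceil$. From $N$ samples, compute
$$T_z=\sum_{i=1}^s(\hat\Sigma-\Sigma_z)_{y_i,\ell_{i,z_i}}.$$
Return $[G_z]$ if $\|\hat\Sigma-\Sigma_z\|_\infty\le\beta^2/3$ and $T_z\le\alpha st\beta^2/2$. Otherwise abstain.

We use two consequences of Chebyshev's inequality under $Q=\mathcal N(0,\Gamma)$.

(a) If all variances are at most $2$, each entry of $\hat\Sigma$ has variance at most $8/N$. So $\|\hat\Sigma-\Gamma\|_\infty>\beta^2/3$ has probability at most $72d^2/(N\beta^4)\le d^2st^2$. This is at most $1/20$ for small $t$.

(b) If (9) holds, then $\mathrm{Var}(T_z)=(1+O(\beta))s/N$. So $T_z$ deviates from its mean by more than $\alpha st\beta^2/3$ with probability at most $(1+O(\beta))\,9/400\le1/20$.

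Under $P_z$ we have $\mathbb ET_z=0$. By (a) and (b), the estimator returns $[G_z]$ with probability at least $9/10$.

To prove that it is cautious, let $Q\in\mathcal M_H$ for a rival $H$ of $G_z$. There are three cases.

- Some variance exceeds $2$. Then returning $[G_z]$ requires a $\chi^2_N$ variable to be at most $2N/3$, which has probability at most $18/N\le1/10$.
- All variances are at most $2$ and (9) fails. Then (a) bounds the probability of returning $[G_z]$ by $1/20$.
- Condition (9) holds. Then $H=G_{z'}$ with $z'\ne z$. By (8) and (10), $\mathbb ET_z\ge\alpha st\beta^2-O(\beta^3)$, and (b) bounds the probability by $1/20$.

Hence $N^*(P_z,G_z)\le N\le800/(\alpha^2\gamma)$ for every $z$. Dividing (11) by this bound and using (7) gives $R(k)\ge c\,k\log(ed/k)$. $\square$
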